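# The Exact Minimax Constant for Marginal Causal Excursion Effects on Binary Outcomes with Long Overlapping Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In a micro-randomized trial, the proximal outcome often records whether an event occurs within the next $\Delta$ decision points. Per-decision inverse probability weighting uses the fact that such an outcome is a maximum of sub-outcomes. We determine how much any estimator can gain from this fact in the worst case. We study the fully marginal log relative risk with $n$ always-available individuals, $T$ decision points and a fixed randomization probability $p$. We let $n$, $T$, $\Delta$ and $N=nTp(1-p)^\Delta$ grow, and require variation between individuals to be negligible against the noise due to weighting, which is automatic if $T(1-p)^\Delta\to0$. No outcome or carryover model is assumed. We show that the minimax mean squared error is asymptotic to a constant over $N$, find the constant with and without the maximum property, and give closed-form estimators that attain it. When both event probabilities are $1/2$, the constant is $1$ with the maximum property. Without it, the constant is $4(1-p)$ for $p\le1/2$ and $1/p$ for $p\ge1/2$, even for outcomes that threshold a cumulative count. At the same event probabilities and on the same scale, the worst-case asymptotic variances of the existing estimators EMEE and pd-EMEE with intercept-only working models are $1+4(1-p)$ and $1+2(1-p)$. That of pd-EMEE2 with bounded regressions is $2$.

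## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant repeatedly to receive a prompt or nothing. Its primary analysis usually concerns a marginal causal excursion effect (Boruvka et al., 2018). For a binary outcome defined over a window of $\Delta$ decision points, Qian et al. (2021) compare treating now with not treating now, when no further treatment is given in the window. Their estimator of the marginal excursion effect (EMEE) uses only windows that happen to contain no further treatment. These become exponentially rare as $\Delta$ grows.

Bao et al. (2023) observed that many such outcomes have a *maximum property*: the outcome is one exactly when an event occurs in some sub-interval of the window. The product of inverse probability weights can then stop at the first event. This gives their per-decision estimator pd-EMEE and its augmented version pd-EMEE2. Their theoretical comparison with EMEE concerns a single window with independent sub-outcomes that do not respond to treatment. In an actual trial the windows overlap, and a treatment may affect events long after its delivery. We ask what precision the maximum property can guarantee in that situation.

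We answer this question to first order for long windows, in trials with constant randomization probability $p$ and full availability. Put $q=1-p$ and $N=nTpq^\Delta$. In the regime of Section 2.3, the minimax mean squared error for the fully marginal effect is asymptotic to a constant over $N$. We find the constant for all event probabilities in $(0,1)$, both with and without the maximum property. The lower bounds hold for every estimator, and the matching estimators have closed forms. Table 1 compares the constants with the worst cases of the existing methods.

**Table 1.** Limiting worst-case variance in units of $1/N$ when both event probabilities are $1/2$. The second row is a worst case over all binary outcomes, and the other rows are worst cases over outcomes with the maximum property.

| Estimator | Constant | $p=0.6$ | $p=0.2$ | $p\downarrow0$ |
|---|---|---|---|---|
| EMEE, intercept only | $1+4q$ | 2.6 | 4.2 | 5 |
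| Best possible without the maximum property | $4q$ if $p\le\frac12$, otherwise $1/p$ | 1.67 | 3.2 | 4 |
| pd-EMEE, intercept only | $1+2q$ | 1.8 | 2.6 | 3 |
| pd-EMEE2, bounded regressions | $2$ | 2 | 2 | 2 |
| Best possible with the maximum property | $1$ | 1 | 1 | 1 |

The gain comes from overlap. A treatment followed by a long untreated run supplies one treated window and several control windows that nearly coincide with it. For a general outcome, information arriving at the end of the run can push the treated and control outcomes in opposite directions, so that their errors add. Under the maximum property, a late event that turns on the treated outcome also turns on the control outcomes that follow it, so that the errors partly cancel. There is a second source of noise: the number of control windows in a run is random, and averaging over all of them passes this randomness to the estimator. Our estimators avoid it by keeping at most one control window from each uninterrupted stretch.

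Per-decision weighting goes back to Precup et al. (2000). Liu et al. (2020) showed that it need not reduce variance, because of covariances between terms. Jiang and Li (2016) and Kallus and Uehara (2020) derived efficiency bounds for the value of a policy over one horizon. For MRTs, Cheng et al. (2026) derived an efficiency bound for $\Delta=1$ under working assumptions that exclude delayed effects, and Shi and Dempsey (2025) developed doubly robust estimators. Hu and Wager (2023) obtained minimax rates for long-run policy values under mixing, and Sudijono et al. (2026) obtained sharp minimax constants for experiments with a single period. To our knowledge, no minimax constant was previously known for excursion effects with overlapping windows.

Section 2 gives the setting. Section 3 states the lower bounds, and Section 4 presents estimators that attain them. Section 5 analyzes the existing estimators, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

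## 2 Definitions and Assumptions

### 2.1 Notation and MRT Data Structure

We observe $n$ independent and identically distributed individuals. For a generic individual, $A_t\in\{0,1\}$ is the treatment at decision point $t$, and $H_t$ contains everything observed before $A_t$, including any covariates. For $1\le t\le T$, the proximal outcome $Y_t\in\{0,1\}$ is a function of $H_{t+\Delta}$, where $\Delta\ge2$.

Treatments are recorded through $T+\Delta$, and $H_{T+\Delta+1}$ denotes the whole record. The last treatment affects no outcome, so the analyst can draw it if the trial did not. Overbars denote sequences, and $r\wedge s=\min(r,s)$.

**Assumption 1 (Design).** Individuals are always available. The $A_t$ are independent Bernoulli($p$) variables, jointly independent of all potential outcomes and potential covariates, with $p\in(0,1)$ known and fixed. Observed variables equal their potential versions under the individual's preceding treatments.

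### 2.2 Potential Outcomes and the Causal Excursion Effect

For $a\in\{0,1\}$ define
$$
\mu_{t,a}(H_t)=E\{Y_t(\bar A_{t-1},a,\bar0_{\Delta-1})\mid H_t\},\qquad
\mu_a=\frac1T\sum_{t=1}^TE\,\mu_{t,a}(H_t),\qquad \nu_a=1-\mu_a .
$$
The estimand is $\beta=\log(\mu_1/\mu_0)$. If the fully marginal excursion effect is constant over time, as in the model of Bao et al. (2023), then $\beta$ is that constant. Our upper bounds do not need this model, and our lower bounds hold within it.

With $\rho_j=(1-A_j)/q$, Assumption 1 gives
$$
\begin{aligned}
E\{A_t\rho_{t+1}\cdots\rho_{t+\Delta-1}(1-Y_t)\mid H_t\}&=p\{1-\mu_{t,1}(H_t)\},\\
E\{\rho_t\cdots\rho_{t+\Delta-1}A_{t+\Delta}(1-Y_t)\mid H_t\}&=p\{1-\mu_{t,0}(H_t)\}.
\end{aligned}\tag{1}
$$
The second identity uses only those control windows that are immediately followed by a treatment. Their expected number in the trial is $N=nTpq^\Delta$.

### 2.3 The Maximum Property and the Long-Window Regime

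**Assumption 2 (Maximum property).** There are binary sub-outcomes $R_j$, each a function of $H_j$, such that $Y_t=\max(R_{t+1},\ldots,R_{t+\Delta})$ under every treatment sequence.

Fix a closed rectangle $\mathcal M\subset(0,1)^2$ with nonempty interior. It may be arbitrarily small. Let $\mathcal P_{\rm gen}$ consist of the laws that satisfy Assumption 1, have $(\mu_0,\mu_1)\in\mathcal M$, and obey
$$
\operatorname{Var}\Big\{\frac1T\sum_{t=1}^T\mu_{t,a}(H_t)\Big\}\le v,\qquad a=0,1. \tag{2}
$$
Let $\mathcal P_{\max}$ be the subclass that also satisfies Assumption 2. The *long-window regime* is any sequence of $(n,T,\Delta,v)$ along which
$$
n\to\infty,\qquad T\to\infty,\qquad N\to\infty,\qquad v\ge\frac1{pT},\qquad vTq^\Delta\to0. \tag{3}
$$
These conditions imply $\Delta\to\infty$. The last one says that the between-individual variance $v/n$ is small compared with $1/N$.

If $Tq^\Delta\to0$, we may take $v=1/4$, and then (2) is no restriction at all. If $v$ is of order $1/T$, then $T$ may grow arbitrarily fast.

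## 3 Lower Bounds for All Estimators

Write $\theta=\mu_0/\mu_1$. Define $C_{\max}(\mu_0,\mu_1)$ as the maximum of
$$
\Phi_{\max}=\frac{q\,wx(1-x)(\theta-y)^2+wx\,y(1-y)+(1-w)z(1-z)}{\mu_0^2} \tag{4}
$$
over $w,x,y,z\in[0,1]$ with $wx=\nu_1$ and $wxy+(1-w)z=\nu_0$. Define $C_{\rm gen}(\mu_0,\mu_1)$ as the maximum of
$$
\Phi_{\rm gen}=\frac{q\,x(1-x)(\theta-y+z)^2+x\,y(1-y)+(1-x)z(1-z)}{\mu_0^2} \tag{5}
$$
over $x,y,z\in[0,1]$ with $x=\nu_1$ and $xy+(1-x)z=\nu_0$.

**Theorem 1.** *Suppose that $\Delta\ge2$, $v\ge1/(pT)$, $T\to\infty$ and $N\to\infty$. For $\star\in\{\max,{\rm gen}\}$,*
$$
\liminf\ N\inf_{\tilde\beta}\sup_{P\in\mathcal P_\star}E_P(\tilde\beta-\beta)^2\ \ge\ \max_{\mathcal M}C_\star ,
$$
*where the infimum is over all estimators. The bounds still hold if $E\,\mu_{t,a}(H_t)$ is required to be constant in $t$. For $\mathcal P_{\rm gen}$, one may further require that $Y_t=\mathbb 1(c_{t+1}+\cdots+c_{t+\Delta}\ge2)$ for nonnegative integer counts $c_j$ contained in $H_j$.*

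The next result evaluates the constants. Put $s_a=(\nu_a/\mu_a)^{1/2}$.

**Proposition 1.** *Let $p,\mu_0,\mu_1\in(0,1)$.*

*(a) $C_{\rm gen}=q(s_1+rs_0)^2+s_0^2(1-r^2)$, where $r=\min\{qs_1/(ps_0),\ s_0s_1,\ 1/(s_0s_1)\}$.*

*(b) $s_0^2\le C_{\max}\le s_0^2+qs_1^2<C_{\rm gen}$.*

*(c) If $\mu_0/\nu_0\le(1+q^{-1/2})\mu_1$, then $C_{\max}=(1-\mu_0)/\mu_0$. This covers every case with $\mu_0\le1/2$ and $\beta\ge0$.*

At $\mu_0=\mu_1=1/2$, parts (a) and (c) give the two optimal rows of Table 1.

**Remark 1.** *(Role of overlap.)* For a single window, every binary outcome has the maximum property, since one can place the event in the last sub-outcome. The property then cannot lower the minimax risk. The strict inequality in part (b) arises because different windows share their sub-outcomes.

**Remark 2.** *(Cumulative outcomes.)* Bao et al. (2023) analyze app logins in the Drink Less trial, which satisfy Assumption 2. They also analyze step-count thresholds in HeartSteps I, for which they introduce a generalized maximum property. Theorem 1 and Theorem 2 below separate these two kinds of outcome. The class of thresholded cumulative counts has the same minimax constant as the class of all binary outcomes.

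## 4 sp-EMEE: Attaining the Bounds by Weighting Spells

### 4.1 With the Maximum Property

Cut the sequence $1,\ldots,T+\Delta$ after every $j$ with $A_j=1$ or $R_{j+1}=1$. We call the resulting blocks *spells*, and the first point of a spell its *start*. Let $e(t)$ be the last point of the spell containing $t$. For a start $t\le T+1$, define
$$
\begin{gathered}
U_t=\prod_{j=t}^{(t+\Delta-2)\wedge e(t)}\rho_j,\qquad
V_t=\prod_{j=t}^{(t+\Delta-1)\wedge e(t)}\rho_j,\qquad O_t=A_{t-1}(1-R_t),\\
B_t=A_{t-1}\mathbb 1\{e(t)\ge t+\Delta-1\}(1-Y_{t-1}),\qquad
Z_t=A_{e(t)}\mathbb 1\{e(t)\ge t+\Delta\}(1-Y_{e(t)-\Delta}),
\end{gathered}
$$
with $O_1=B_1=0$. A product containing a zero indicator is zero.

Here $U_t$ and $V_t$ are per-decision weights over $\Delta-1$ and $\Delta$ steps. The indicator $O_t$ marks a treatment that was not immediately followed by an event. The indicator $B_t$ marks a treated window that was completed with no event and no further treatment. Finally, $Z_t$ marks a spell that contains a complete event-free control window and ends in a treatment.

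For a variable $\xi_t$ indexed by starts, write
$$
\langle\xi\rangle_n=\frac1{npT}\sum_{i=1}^n\ \sum_{\text{starts }t\le T+1}\xi_{it},\qquad
\langle\xi\rangle=E\langle\xi\rangle_n .
$$
By (1), $\langle UB\rangle=\nu_1$ and $\langle VZ\rangle=\nu_0$. We improve these two unbiased statistics by adding terms of mean zero:
$$
\begin{aligned}
\xi^1&=UB+xO(1-U),\\
\xi^0&=VZ+xyO(1-U)+yB(U-V)+z(1-O)(1-V).
\end{aligned}\tag{6}
$$
Fix any $\delta>0$ that is smaller than both coordinates of every point of $\mathcal M$.

**Algorithm 1 (The spell estimator sp-EMEE, $\hat\beta_{\max}$).**

*Step 1.* With the convention $0/0=0$, compute
$$
\hat x=\frac{\langle OU^2B\rangle_n}{\langle OU^2\rangle_n},\qquad
\hat y=\frac{\langle BV^2Z\rangle_n}{\langle BV^2\rangle_n},\qquad
\hat z=\frac{\langle(1-O)V^2Z\rangle_n}{\langle(1-O)V^2\rangle_n}.
$$

*Step 2.* Insert these values in (6) and set $\hat\nu_a=\langle\xi^a\rangle_n$. Return
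$$
\hat\beta_{\max}=\log\max(1-\hat\nu_1,\delta)-\log\max(1-\hat\nu_0,\delta).
$$

### 4.2 Without the Maximum Property

For a general outcome, cut the sequence only after treatments, and define $U,V,B,Z$ by the same formulas. Replace (6) by
$$
\begin{aligned}
\xi^1&=UB+x(1-U),\\
\xi^0&=VZ+\{xy+(1-x)z\}(1-U)+\{yB+z(1-B)\}(U-V).
\end{aligned}\tag{7}
$$
In Step 1, replace $O$ by $1$ in $\hat x$, and replace $1-O$ by $1-B$ in $\hat z$. Call the result $\hat\beta_{\rm gen}$. It uses no sub-outcomes.

**Theorem 2.** *In the regime (3), for $\star\in\{\max,{\rm gen}\}$,*
$$
\lim\ N\sup_{P\in\mathcal P_\star}E_P(\hat\beta_\star-\beta)^2
=\lim\ N\inf_{\tilde\beta}\sup_{P\in\mathcal P_\star}E_P(\tilde\beta-\beta)^2
=\max_{\mathcal M}C_\star .
$$

**Remark 3.** *(Origins of the construction.)* Adding mean-zero functions of the weights is the augmentation of Robins et al. (1994). Choosing their coefficients by squared-weight least squares follows Rubin and van der Laan (2008) and Cao et al. (2009). Counting a run once, at one of its ends, is the declumping device of Poisson approximation (Arratia et al., 1989), and it resembles first-visit Monte Carlo (Singh and Sutton, 1996). Theorem 2 shows that, after this reduction to spells, three coefficients suffice for minimax optimality under arbitrary carryover.

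## 5 Comparison with EMEE, pd-EMEE and pd-EMEE2

Let $\operatorname{AVar}_P$ denote the variance of the limiting law of $\sqrt n(\hat\beta-\beta)$ for fixed $T$, $\Delta$ and $P$. We take the moderator to be the constant $1$ and the numerator probability of the stabilized weights to be $p$. For EMEE and pd-EMEE, the working model contains only an intercept.

For pd-EMEE2, we assume the regularity conditions of Bao et al. (2023, Theorem 2), and that the limits of its fitted regressions are bounded uniformly in $T$, $\Delta$ and $P$. Least squares on a fixed set of bounded regressors with a uniformly nonsingular Gram matrix has this property, because the weighted outcomes are nonnegative with mean at most one.

**Theorem 3.** *Let $(1/2,1/2)\in\mathcal M$, and let $\mathcal P_{1/2}$ consist of the laws in $\mathcal P_{\max}$ with $\mu_0=\mu_1=1/2$. In the regime (3), with the specifications above,*
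$$
\lim\ \sup_{P\in\mathcal P_{1/2}}Tpq^\Delta\operatorname{AVar}_P=
\begin{cases}
1+4q&\text{for EMEE},\\
1+2q&\text{for pd-EMEE},\\
2&\text{for pd-EMEE2}.
\end{cases}
$$
*For sp-EMEE, the corresponding limit superior is at most $1$.*

One example, with a constant excursion effect, attains all three worst cases. In it, each treatment is equally likely to trigger an event at once or to trigger one after $\Delta$ untreated decision points. When $p>1/2$, we have $1/p<1+2q<2$. In that range even $\hat\beta_{\rm gen}$, which ignores the sub-outcomes, has a smaller worst-case constant than both per-decision estimators.

The improvement over pd-EMEE is not confined to laws with delayed effects.

**Proposition 2.** *Let $(1/2,1/2)\in\mathcal M$. Suppose there are no covariates and the sub-outcomes are independent Bernoulli($h$) variables, unaffected by treatment, with $(1-h)^\Delta=1/2$. In the regime (3), $NE(\hat\beta_{\max}-\beta)^2\to0$. With the specifications above, $Tpq^\Delta\operatorname{AVar}$ tends to zero for pd-EMEE2 but is at least $1/2$ for pd-EMEE.*

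**Remark 4.** *(Richer working models.)* Bao et al. (2023) also allow covariates in pd-EMEE, and regressions in pd-EMEE2 that contain past weights. Theorem 3 does not cover these versions, and they may do better than its constants. Theorem 1 does cover them, so none has a smaller first-order worst-case risk than sp-EMEE.

## 6 Discussion

For long overlapping windows, the maximum property strictly lowers the minimax constant at every pair of event probabilities. It does not change the rate $1/\{nTp(1-p)^\Delta\}$. Under the condition of Proposition 1(c), the best variance that can be guaranteed near $(\mu_0,\mu_1)$ is, to first order,
$$
\frac{1-\mu_0}{\mu_0\,nTp(1-p)^\Delta}.
$$
This expression involves neither the timing of events nor the form of the carryover.

Our results are asymptotic, and we have not studied their accuracy for short windows. They also do not say that sp-EMEE beats its competitors under every law. We have not treated effect moderation, unavailability, history-dependent randomization, or the regime in which between-individual variation and weighting noise have the same order.

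# Supplementary Materials

Throughout, $K$ and the constants in $O(\cdot)$ do not depend on $n$, $T$, $\Delta$, $v$ or the law. The value of $K$ may change from line to line.

## A Proof of Theorem 1

### A.1 Outcomes with the Maximum Property

**Step 1: A family of laws.** Attach to each $s=0,\ldots,T+\Delta$ an independent label $(O_s^*,B_s^*,Z_s^*)$, with $O_s^*\sim\text{Bernoulli}(w)$.

- If $O_s^*=0$, set $B_s^*=0$ and draw $Z_s^*\sim\text{Bernoulli}(z)$.
- If $O_s^*=1$, draw $B_s^*\sim\text{Bernoulli}(x)$. Then draw $Z_s^*\sim\text{Bernoulli}(y)$ if $B_s^*=1$, and set $Z_s^*=0$ otherwise.

Given $\bar a_j$, let $s$ be the last index at most $j$ with $a_s=1$, or $s=0$ if there is none. Define
$$
R_{j+1}(\bar a_j)=
\begin{cases}
1-O_s^*&\text{if }j=s,\\
O_s^*(1-B_s^*)&\text{if }j=s+\Delta-1,\\
1-Z_s^*&\text{if }j-s\text{ is a positive multiple of }\Delta,\\
0&\text{otherwise.}
\end{cases}\tag{A.1}
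$$
There are no covariates. Let $s(t)$ be the last treatment time before $t$, or $0$ if there is none. Then
$$
Y_t(\bar A_{t-1},1,\bar0)=1-B_t^*,\qquad Y_t(\bar A_{t-1},0,\bar0)=1-Z_{s(t)}^*. \tag{A.2}
$$
The first equality follows from the first two cases of (A.1). For the second, $j-s(t)$ runs through $\Delta$ consecutive positive integers, exactly one of which is a multiple of $\Delta$. The second case of (A.1) can produce an event only when $Z^*_{s(t)}=0$, so it does not change the maximum.

Thus $E\,\mu_{t,a}(H_t)$ is constant in $t$, with $\nu_1=wx$ and $\nu_0=wxy+(1-w)z$.

To verify (2), note first that $\mu_{t,1}(H_t)$ is constant. Given all the treatments, $\mu_{t,0}(H_t)$ is a function of the label at $s(t)$ and has mean $\mu_0$. Its covariance with $\mu_{t',0}(H_{t'})$ is therefore at most $P\{s(t)=s(t')\}/4=q^{|t-t'|}/4$. Summing shows that the variance in (2) is at most $(1+q)/(4pT)\le v$.

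**Step 2: Fisher information.** Reveal all treatments and all $O_s^*$. For each $s\le T$ with $s=0$ or $A_s=1$, reveal $B_s^*$ if the next $\Delta-1$ treatments are zero, and reveal $Z_s^*$ if the next $\Delta$ treatments are zero. The observed data are a function of these variables, so it suffices to prove the bound in this larger experiment.

Keep $w$ fixed. The likelihood for $(x,y,z)$ is a product of Bernoulli factors. With $N'=n(pT+1)q^\Delta$, the information matrix is diagonal with entries
$$
\frac{N'w}{q\,x(1-x)},\qquad\frac{N'wx}{y(1-y)},\qquad\frac{N'(1-w)}{z(1-z)}.
$$
The gradient of $\beta$ is $\mu_0^{-1}\big(-w(\theta-y),\,wx,\,1-w\big)$.

Fix a parameter whose means $(\mu_0,\mu_1)$ are interior to $\mathcal M$. Consider the path $(x,y,z)+\gamma d$ for $|\gamma|\le\epsilon$, where
$$
d=\mu_0^{-1}\big(-qx(1-x)(\theta-y),\ y(1-y),\ z(1-z)\big).
$$
Coordinates equal to $0$ or $1$ stay fixed and contribute no information. For small $\epsilon$ the path lies in $\mathcal P_{\max}$. Its information is $N'i(\gamma)$, where $i$ is continuous and does not depend on $n,T,\Delta$. Substitution gives
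$$
\beta'(0)=i(0)=\Phi_{\max}.
$$

**Step 3: The risk bound.** Use the prior density $\lambda(\gamma)=\epsilon^{-1}\cos^2\{\pi\gamma/(2\epsilon)\}$, whose Fisher information is $\pi^2/\epsilon^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$
\int E_\gamma\{\tilde\beta-\beta(\gamma)\}^2\lambda(\gamma)\,d\gamma\ \ge\ \frac{(\int\beta'\lambda)^2}{N'\int i\lambda+\pi^2/\epsilon^2}.
$$
We may assume $\Phi_{\max}>0$. Multiply by $N$, use $N\to\infty$ and $N'/N\to1$, and then let $\epsilon\to0$. The limit inferior in Theorem 1 is at least $\Phi_{\max}$.

If the means lie on the boundary of $\mathcal M$, mix the label distribution with a small amount of one whose means are interior. The mixture belongs to the same family and has interior means. The value of $\Phi_{\max}$ changes continuously: $x$ and $y$ are ratios with denominators at least $\nu_1>0$, and $(1-w)z(1-z)$ is continuous in the label probabilities. Maximizing over the parameter proves the claim.

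### A.2 Thresholded Counts

Now draw $B_s^*\sim\text{Bernoulli}(x)$. Draw $Z_s^*\sim\text{Bernoulli}(y)$ if $B_s^*=1$, and $Z_s^*\sim\text{Bernoulli}(z)$ otherwise. In the four cases of (A.1), let the count $c_{j+1}(\bar a_j)$ equal
$$
1,\qquad1-B_s^*,\qquad2(1-Z_s^*),\qquad0,
$$
respectively. Put $Y_t=\mathbb 1(c_{t+1}+\cdots+c_{t+\Delta}\ge2)$.

A treated window has total $2-B_t^*$. A control window has total $2(1-Z_{s(t)}^*)$ plus at most one. Hence (A.2) holds again, and (2) follows as before.

In Step 2, the information entries become $N'/\{qx(1-x)\}$, $N'x/\{y(1-y)\}$ and $N'(1-x)/\{z(1-z)\}$. The gradient becomes $\mu_0^{-1}\big(-(\theta-y+z),\,x,\,1-x\big)$. Replacing $\theta-y$ by $\theta-y+z$ in $d$ gives $\beta'(0)=i(0)=\Phi_{\rm gen}$. Step 3 then completes the proof. ∎

## B Proof of Proposition 1

(a) Use the labels of Section A.2, and let $r$ be minus the correlation of $B^*$ and $Z^*$. With $\sigma_a^2=\mu_a\nu_a$, we have $z-y=r\sigma_0/\sigma_1$ and $E\operatorname{Var}(Z^*\mid B^*)=\sigma_0^2(1-r^2)$. Therefore
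$$
\Phi_{\rm gen}=q(s_1+rs_0)^2+s_0^2(1-r^2).
$$
This is a concave quadratic in $r$ with vertex $qs_1/(ps_0)>0$. The feasible values of $r$ form an interval containing zero. Its upper endpoint is $\min(\nu_0\nu_1,\mu_0\mu_1)/(\sigma_0\sigma_1)=\min\{s_0s_1,1/(s_0s_1)\}$, which proves (a).

(b) Taking $w=\nu_1$, $x=1$ and $y=z=\nu_0$ gives $\Phi_{\max}=s_0^2$. For the upper bound, the labels of Section A.1 satisfy
$$
wx(1-x)y^2+wxy(1-y)+(1-w)z(1-z)=E\operatorname{Var}(Z^*\mid O^*)\le\mu_0\nu_0 .
$$
Also $q(\theta-y)^2\le q\theta^2+y^2$, and $wx(1-x)\le\nu_1\mu_1$ because $x\ge\nu_1$. Hence $\Phi_{\max}\le s_0^2+qs_1^2$. This is the value of $\Phi_{\rm gen}$ at $r=0$, which is strictly below its maximum.

(c) The hypothesis is equivalent to $q(\theta-\nu_0)^2\le\nu_0^2$. A variance is at most the second moment about any point, so
$$
qx(1-x)(\theta-y)^2\le q(1-x)(\theta-\nu_0)^2+qx(y-\nu_0)^2\le(1-x)\nu_0^2+x(y-\nu_0)^2.
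$$
Substitute this in (4), and add the nonnegative term $(1-w)(z-\nu_0)^2$ to the numerator. The numerator becomes $E(Z^*-\nu_0)^2=\mu_0\nu_0$. Thus $\Phi_{\max}\le s_0^2$, and (b) gives equality for $C_{\max}$. ∎

## C Proof of Theorem 2

### C.1 A Lemma on Sums over Spells

The lemma applies to both ways of cutting spells. In either case $e(t)+1$ is a stopping time for the histories. For $j\ge t$, the event $\{e(t)\ge j\}$ is determined by $H_j$, and
$$
P\{e(t)\ge j\mid H_t\}\le q^{j-t}. \tag{C.1}
$$
Call a variable $F_t$ *local* if it is measurable with respect to the stopped history $H_{e(t)+1}$ and satisfies $|F_t|\le Kq^{-\Delta}$ and $E(|F_t|\mid H_t)\le K$.

**Lemma 1.** *Let $G_t$, $t\le T+1$, and $F_j$, $j\le T$, be local, with $G_t=0$ unless $t$ is a start. With $H_0$ trivial, put*
$$
\xi_t=G_t+\sum_{j=t}^{e(t)\wedge T}F_j\quad\text{for starts }t,\qquad
S^*=\sum_{t=1}^{T+1}E(G_t\mid H_{t-1})+\sum_{j=1}^TE(F_j\mid H_j).
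$$
*Along any sequence of laws satisfying Assumption 1 in the regime (3):*

*(a) $q^\Delta\langle\xi^2\rangle=O(1)$ and $\operatorname{Var}\langle\xi\rangle_n=O(1/N+1/n)$.*

*(b) If $\operatorname{Var}(S^*)=O(vT^2)$, then $N\operatorname{Var}\langle\xi\rangle_n=q^\Delta\langle\xi^2\rangle+o(1)$, and $N(\langle\xi\rangle_n-\langle\xi\rangle)^2$ is uniformly integrable.*

**Proof.** For $k=2,4$, locality and (C.1) give
$$
E\big[|F_j|^k\mathbb 1\{e(t)\ge j\}\mid H_t\big]\le Kq^{-(k-1)\Delta}q^{j-t}.
$$
By Minkowski's inequality,
$$
E(|\xi_t|^k\mid H_t)\le Kq^{-(k-1)\Delta}. \tag{C.2}
$$
For each start define
$$
\eta_t=\xi_t-E(G_t\mid H_t)-\sum_{j=t}^{e(t)\wedge T}E(F_j\mid H_j).
$$
Since $\{e(t)\ge j\}$ is determined by $H_j$, we have $E(\eta_t\mid H_t)=0$. Moreover, $\eta_t$ is known at the next start. Listed in the order of the spells, the $\eta_t$ therefore form a martingale difference sequence with at most $T+1$ terms. As $|\eta_t-\xi_t|\le K\{e(t)-t+2\}$, they also satisfy (C.2).

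Let $M$ be their sum. Orthogonality and the triangle inequality give
$$
\|M\|_2=(pT\langle\xi^2\rangle)^{1/2}+O(\sqrt T),\qquad EM^2=O(Tq^{-\Delta}). \tag{C.3}
$$
Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) bounds $EM^4$ by a universal constant times $E\{\sum E(\eta_t^2\mid H_t)\}^2+E\sum\eta_t^4$. Hence $EM^4=O(T^2q^{-2\Delta}+Tq^{-3\Delta})$.

Now write
$$
\sum_{\text{starts}}\xi_t=M+M'+S^*,\qquad M'=\sum_t\{E(G_t\mid H_t)-E(G_t\mid H_{t-1})\}.
$$
Here $M'$ is a martingale with bounded increments, so $E(M')^2=O(T)$. Sum each of the three terms over individuals, center it, and multiply by $\sqrt N/(npT)$.

- The term from $M$ has second moment $q^\Delta\langle\xi^2\rangle+o(1)$ by (C.3), and fourth moment $O(1+1/N)$.
- The term from $M'$ has second moment $O(q^\Delta)$.
- The term from $S^*$ has second moment $q^\Delta\operatorname{Var}(S^*)/(pT)$.

The last quantity is always $O(N/n)$, because $|S^*|\le KT$. This proves (a). Under the hypothesis of (b), it is $O(vTq^\Delta)=o(1)$. Then $\sqrt N(\langle\xi\rangle_n-\langle\xi\rangle)$ is the sum of a term bounded in $L^4$ and a term tending to zero in $L^2$, which proves (b). ∎

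Since $\langle1\rangle=O(1)$, adding a bounded variable to $\xi$ changes $q^\Delta\langle\xi^2\rangle$ by $o(1)$. We use this fact below.

### C.2 The Estimator with the Maximum Property

By Theorem 1, only the upper bound remains. Take any sequence of laws in $\mathcal P_{\max}$. Define $x,y,z$ as in Step 1 of Algorithm 1, with $\langle\cdot\rangle$ in place of $\langle\cdot\rangle_n$, and use these values in (6). Put
$$
w=q^{\Delta-1}\langle OU^2\rangle,\qquad w'=q^\Delta\langle(1-O)V^2\rangle .
$$
These quantities are bounded. Passing to a subsequence, we may assume that they and $(\mu_0,\mu_1)$ converge.

**Step 1: Unbiasedness.** The weights are stopped products of mean-one factors, so $E(U_t\mid H_t)=E(V_t\mid H_t)=1$. The variable $B_tU_t$ is determined by $H_{t+\Delta-1}$, and $B_tV_t=B_tU_t\rho_{t+\Delta-1}$. Every added term in (6) thus has conditional mean zero given $H_t$. The leading terms are
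$$
\begin{aligned}
U_tB_t&=A_{t-1}\rho_t\cdots\rho_{t+\Delta-2}(1-Y_{t-1})\qquad(t\ge2),\\
V_tZ_t&=\sum_{j=t}^{e(t)\wedge T}\rho_j\cdots\rho_{j+\Delta-1}A_{j+\Delta}(1-Y_j),
\end{aligned}
$$
where only the summand with $j=e(t)-\Delta$ can be nonzero.

Apply Lemma 1 with these summands as the $F_j$ and all other terms as the $G_t$. By (1), the variable $\xi^a$ has $S^*=p\sum_t\{1-\mu_{t,a}(H_t)\}$. Hence $\langle\xi^a\rangle=\nu_a$. By (2), part (b) of the lemma applies to linear combinations of $\xi^0$ and $\xi^1$ with bounded coefficients.

**Step 2: The constraints.** If $B=1$, then $O=1$, $U=q^{1-\Delta}$ and $V\in\{0,q^{-\Delta}\}$. If $Z=1$, then $V=q^{-\Delta}$ and $B=O$. Consequently
$$
wx=\langle UB\rangle=\nu_1,\qquad q^\Delta\langle BV^2\rangle=\langle BV\rangle=wx,\qquad wxy+w'z=\langle VZ\rangle=\nu_0. \tag{C.4}
$$

Next let $(L,k)$ be either $(U_t,\Delta-1)$ or $(V_t,\Delta)$. Given $H_t$, the weight $L$ has mean one and takes values in $\{0\}\cup[1,q^{-k}]$. Therefore
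$$
E(L^2\mid H_t)\le1+q^{-k}E\{(L-1)_+\mid H_t\}=1+q^{-k}P(L=0\mid H_t).
$$
The weight vanishes only if its spell ends in a treatment. Among the spells that start by $T+1$, at most $1+\sum_{j\le T}A_j$ end in a treatment. It follows that
$$
\max\{w+w',\ q^\Delta\langle V^2\rangle\}\le\frac{pT+1+(T+1)q^{\Delta-1}}{pT}=1+o(1). \tag{C.5}
$$

**Step 3: The variance.** Up to a bounded term,
$$
\xi^0-\theta\xi^1=-(\theta-y)OU(B-x)+BV(Z-y)+(1-O)V(Z-z).
$$
The third summand has support disjoint from the other two. The first two are orthogonal, since the definition of $y$ gives
$$
\langle OU(B-x)\,BV(Z-y)\rangle=q(1-x)\langle BV^2(Z-y)\rangle=0.
$$
Lemma 1(b) and (C.4) now yield
$$
N\operatorname{Var}\langle\xi^0-\theta\xi^1\rangle_n
=q\,wx(1-x)(\theta-y)^2+wx\,y(1-y)+w'z(1-z)+o(1). \tag{C.6}
$$
In the limit, $w'\le1-w$ by (C.5). If the inequality is strict, replace $(w',z)$ by $(1-w,\ w'z/(1-w))$. This preserves $w'z$ and does not decrease $w'z(1-z)$. By (C.4), the resulting parameters are feasible in (4). The limit of (C.6) is therefore at most $\mu_0^2C_{\max}(\mu_0,\mu_1)$, evaluated at the limiting means.

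**Step 4: Estimated coefficients.** Each $\hat\nu_a-\langle\xi^a\rangle_n$ is a sum of products. The first factor of each product is one of $\hat x-x$, $\hat x\hat y-xy$, $\hat y-y$ and $\hat z-z$, all bounded by one in absolute value. The second factor is one of
$$
\langle O(1-U)\rangle_n,\qquad\langle B(U-V)\rangle_n,\qquad\langle(1-O)(1-V)\rangle_n.
$$
By Lemma 1(b) with $S^*=0$, the square of each second factor, multiplied by $N$, is uniformly integrable.

After scaling by $q^{\Delta-1}$ or $q^\Delta$, the numerators and denominators of $\hat x,\hat y,\hat z$ are averages of local variables, and their variances tend to zero by Lemma 1(a). The scaled denominators have means $w\ge\nu_1$, $\nu_1$ and $w'$. Thus $\hat x-x$ and $\hat y-y$ tend to zero in probability, and so does $\hat z-z$ unless $w'\to0$. If $w'\to0$, then
$$
NE\langle(1-O)(1-V)\rangle_n^2\le w'+o(1)\to0.
$$
In every case, $NE(\hat\nu_a-\langle\xi^a\rangle_n)^2\to0$.

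**Step 5: The logarithm.** Let $\varepsilon_a=\hat\nu_a-\nu_a$ and $\varepsilon=(\varepsilon_0,\varepsilon_1)$. By the preceding steps, $N|\varepsilon|^2$ is uniformly integrable and $\varepsilon\to0$ in probability. The truncated logarithm is Lipschitz, and it is smooth near each $\mu_a$. Hence
$$
\big|\hat\beta_{\max}-\beta-(\varepsilon_0-\theta\varepsilon_1)/\mu_0\big|\le K|\varepsilon|\min(1,|\varepsilon|).
$$
The right side has second moment $o(1/N)$. So $NE(\hat\beta_{\max}-\beta)^2$ equals (C.6) divided by $\mu_0^2$, up to $o(1)$. Its limit is at most $\max_{\mathcal M}C_{\max}$. The sequence of laws was arbitrary, so the bound is uniform.

### C.3 The Estimator without the Maximum Property

Step 1 applies unchanged to (7). Now $U\in\{0,q^{1-\Delta}\}$, $V\in\{0,q^{-\Delta}\}$ and $UV=qV^2$. Put $w=\langle1\rangle=1+1/(pT)$. The scaled denominators of $\hat x,\hat y,\hat z$ have means $w$, $wx=\nu_1$ and $w(1-x)\ge\mu_1$. Also $w\{xy+(1-x)z\}=\nu_0$.

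Up to a bounded term,
$$
\xi^0-\theta\xi^1=-(\theta-y+z)U(B-x)+V\{Z-yB-z(1-B)\}.
$$
The two summands are orthogonal by the definitions of $y$ and $z$. Lemma 1(b) gives
$$
N\operatorname{Var}\langle\xi^0-\theta\xi^1\rangle_n=w\mu_0^2\Phi_{\rm gen}+o(1).
$$
Since $w\to1$, the limiting parameters are feasible in (5). Steps 4 and 5 apply as before, now with all three denominators bounded away from zero. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

**Step 1: Influence functions.** For EMEE, let $W_j=\prod_{k=j+1}^{j+\Delta-1}\rho_k$. For the per-decision estimators, retain the factor $\rho_k$ only if $R_{j+1}=\cdots=R_k=0$.

With an intercept-only working model, EMEE and pd-EMEE are log ratios of the $W$-weighted outcome means in the two arms. At $\mu_0=\mu_1=1/2$, their influence functions are
$$
\frac1{pT}\sum_{j=1}^TW_j(A_j-p\rho_j)\,\phi(Y_j),\qquad\phi(Y)=2Y-1. \tag{D.1}
$$

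The estimating function of pd-EMEE2 is $\sum_je^{-A_j\beta}(A_j-p)W_jY_j$ plus an augmentation of the form $\sum_kg_k(H_k)(A_k-p)$, which has mean zero for every $\beta$. Its influence function is therefore (D.1) with $\phi(Y)=2Y$, plus $2/(Tpq)$ times the augmentation.

For bounded regressions, $|g_k|\le Km_k$, where $m_k=\#\{j\le T:j\le k<j+\Delta\}$. The variance of the augmentation is at most $K\sum_km_k^2\le KT\Delta^2$. On the scale of the theorem this is $O(\Delta^2q^\Delta)$, so the augmentation can be dropped.

Apply Lemma 1 with $G_1=0$, $G_t=A_{t-1}W_{t-1}\phi(Y_{t-1})$ and $F_j=-p\rho_jW_j\phi(Y_j)$. Cut spells at treatments for EMEE, and at treatments and events for the other two estimators. The variables are then local, and $S^*=2p\sum_t\{\mu_{t,1}(H_t)-\mu_{t,0}(H_t)\}$. Thus
$$
Tpq^\Delta\operatorname{AVar}_P=q^\Delta\langle\xi^2\rangle+o(1)
$$
uniformly over $\mathcal P_{1/2}$.

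To remove the boundary, continue the randomization indefinitely. Extend the sub-outcomes by (A.1) in the example of Step 4, and by zeros otherwise. Let each $\xi_t$ include $F_j$ for all $j$ in its spell. Only the spell containing $T+1$ changes. By the argument for (C.2), the change has second moment $O(q^{-\Delta})$, so $q^\Delta\langle\xi^2\rangle$ changes by $o(1)$.

For a start $t$, let $D$ be the number of consecutive zero treatments beginning with $A_t$. Then $P(D\ge k\mid H_t)=q^k$.

**Step 2: EMEE.** The spell contains $J=(D-\Delta+1)_+$ complete control windows. Since $|\phi|=1$,
$$
|\xi_t|\le q^{-\Delta}\{q\mathbb 1(D\ge\Delta-1)+pJ\}. \tag{D.2}
$$
Given $D\ge\Delta-1$, we have $EJ=q/p$ and $EJ^2=q(1+q)/p^2$. Therefore
$$
q^\Delta E(\xi_t^2\mid H_t)\le q^{-1}\{q^2+2q^2+q(1+q)\}=1+4q.
$$
For these spells $\langle1\rangle\to1$, which gives the upper bound.

**Step 3: The per-decision estimators.** Let $\tau\in\{1,2,\ldots,\infty\}$ be the first $k$ with $R_{t+k}(\bar A_{t-1},\bar0_k)=1$. Given $H_t$, it is independent of $D$. Define
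$$
I=\mathbb 1(\tau\le D),\qquad J=\{D\wedge(\tau-1)-\Delta+1\}_+,\qquad \ell=\mathbb 1(\tau\ge\Delta),\qquad u=q^{|\tau-\Delta|}.
$$
By (C.4) and (C.5),
$$
\langle q^{(\Delta-\tau)_+}\rangle=q^\Delta\langle V^2\rangle\le1+o(1),\qquad
\langle O\ell\rangle=\tfrac12,\qquad
\langle\ell(1-u)\rangle=\tfrac12+o(1). \tag{D.3}
$$
For the last relation, note that $\ell(1-u)=q^{-\Delta}P(\Delta\le D<\tau\mid H_t,\tau)$. This differs from $E(V_tZ_t\mid H_t,\tau)$ by at most $q^{T+1-t}$, owing to the end of the original record.

The spell has $J$ event-free control windows, each of weight $q^{-\Delta}$. Its control windows with an event have total weight $I\sum_{k=1}^{\tau\wedge\Delta}q^{-k}=I(q^{-(\tau\wedge\Delta)}-1)/p$. For pd-EMEE, we therefore have, up to a bounded term that we discard,
$$
\xi_t=pq^{-\Delta}J-Iq^{-(\tau\wedge\Delta)}+O_t\big\{(1-\ell)Iq^{-\tau}-\ell q^{1-\Delta}\mathbb 1(D\ge\Delta-1)\big\}.
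$$
If $\tau<\Delta$, then $q^\Delta E(\xi_t^2\mid H_t,\tau)\le q^{\Delta-\tau}$.

Suppose instead that $\tau=\Delta+k$ with $0\le k\le\infty$. Conditionally on $D\ge\Delta$,
$$
EI=u,\qquad pEJ=1-u,\qquad p^2EJ^2=p^2\sum_{j=1}^k(2j-1)q^{j-1}\le(1+q)(1-u).
$$
The inequality holds because the full series sums to $(1+q)/p^2$, and its tail after $k$ is at least $q^k$ times that sum. Hence $E(pJ-I)=1-2u$ and $E(pJ-I)^2\le1+q(1-u)$, with equality for $k\in\{0,\infty\}$.

When $O_t=1$, the treated window adds $q-2q(1-2u)$ to the scaled second moment. Altogether,
$$
q^\Delta E(\xi_t^2\mid H_t,\tau)\le q^{(\Delta-\tau)_+}+3q\,O_t\ell u+q(1-O_t)\ell(1-u), \tag{D.4}
$$
with equality for $\tau\in\{\Delta,\infty\}$. By (D.3), $q^\Delta\langle\xi^2\rangle\le1+3q/2+q/2+o(1)=1+2q+o(1)$.

For pd-EMEE2, up to a bounded term, $\xi_t=-2Iq^{-(\tau\wedge\Delta)}\{1-O_t(1-\ell)\}$. Thus
$$
q^\Delta E(\xi_t^2\mid H_t,\tau)\le4u, \tag{D.5}
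$$
with equality when $\tau\ge\Delta$. Since $u=q^{(\Delta-\tau)_+}-\ell(1-u)$, (D.3) gives $q^\Delta\langle\xi^2\rangle\le2+o(1)$.

**Step 4: Sharpness.** Take the law (A.1) with $(w,x,y,z)=(1/2,1,0,1)$, which belongs to $\mathcal P_{1/2}$. Here $Z_s^*=1-B_s^*$. By (A.2), each complete treated window has the opposite outcome to all the complete control windows in the same untreated run. So (D.2) is an equality for every start $t\ge2$.

For the per-decision estimators, a spell that follows a treatment has $(O_t,\tau)$ equal to $(0,\infty)$ or $(1,\Delta)$, each with probability $1/2$. In these two cases, (D.4) gives $1+q$ and $1+3q$, and (D.5) gives $0$ and $4$. The expected number of such spells is $pT$, and other spells contribute nonnegative amounts to $\langle\xi^2\rangle$. All three upper bounds are therefore attained in the limit.

**Step 5: sp-EMEE.** For fixed $T,\Delta,P$, the estimated coefficients are consistent and multiply averages of mean zero. Hence $\operatorname{AVar}_P=n\operatorname{Var}\langle\xi^0-\theta\xi^1\rangle_n/\mu_0^2$. Step 3 of Section C.2 and Proposition 1(c) give the bound $1$. ∎

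### D.2 Proof of Proposition 2

The conditional means are constant, so the law belongs to $\mathcal P_{1/2}$. In the notation of Section D.1, $P(\tau=k\mid H_t)\le h$ for each finite $k$. Hence $\langle u\rangle=O(h)=O(1/\Delta)$. By (D.5), this proves the claim for pd-EMEE2.

For sp-EMEE, (C.4) shows that the right side of (C.6) is at most
$$
K\{w(1-x)+wx(1-y)+w'(1-z)\}+o(1)=K(w+w'-\nu_0)+o(1).
$$
Moreover, $w+w'=\langle Oq^{(\Delta-1-\tau)_+}+(1-O)q^{(\Delta-\tau)_+}\rangle$ and $\nu_0=\langle\ell(1-u)\rangle+o(1)$. Therefore $w+w'-\nu_0\le\langle u\rangle/q+o(1)\to0$. Steps 4 and 5 of Section C.2 give $NE(\hat\beta_{\max}-\beta)^2\to0$.

For pd-EMEE, the summands of (D.1) are uncorrelated. Indeed, in a product of two summands, the earlier factor $A_j-p\rho_j$ has mean zero and is independent of all the other factors. Also $E(A_j-p\rho_j)^2=p/q$ and $EW_j^2\ge q^{1-\Delta}/2$. It follows that
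$$
Tpq^\Delta\operatorname{AVar}\ \ge\ Tpq^\Delta\cdot\frac1{p^2T}\cdot\frac pq\cdot\frac{q^{1-\Delta}}2=\frac12 .\qquad∎
$$
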